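\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\DA}{\mathcal D(\mathcal A)}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\step}[1]{\medskip\noindent{\bf $\circ$ Step #1.}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\bf On undamped modes and slow decay for wave equations coupled by
velocities in higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
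\maketitle

\begin{abstract}
We consider two wave equations with the same smooth principal part, an
anti-symmetric coupling by velocities and one damping, in dimension $n\ge2$.
Cui and Wang proved logarithmic stability when the coupling and damping domains
overlap, and gave one unstable example on an interval when they do not. We show
that the overlap is needed in every smooth bounded domain: each proper open
subset with finitely many components and an exterior cone property carries a
smooth coupling, positive almost everywhere on it, which no damping placed
outside can stabilize. We determine exactly the undamped frequencies that
nonnegative continuous couplings in a given open set can produce. Finally, in
ellipses and oblate spheroids and for suitable large couplings, we show that the
logarithmic rate is optimal even when the two domains overlap and each satisfies
the piecewise multiplier condition, and that without overlap a strongly stable
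system can decay arbitrarily slowly.
\end{abstract}

\section{Introduction and Main Results}

Throughout, $n\geq2$ and $\Omega\subset\R^n$ is a bounded connected open set of
class $C^\infty$. Given a real symmetric positive definite matrix $g=(g^{jk})$
with entries in $C^\infty(\Ob)$, write
\[
Lu=-\dv(g\nabla u),\qquad |\nabla u|_g^2=g\nabla u\cdot\nabla\overline u .
\]
The subject of this paper is the system
\begin{equation}\label{wave}
\begin{cases}
y_{tt}+Ly+\alpha(x)z_t+\beta(x)y_t=0&\text{in }(0,+\infty)\times\Omega,\\
z_{tt}+Lz-\alpha(x)y_t=0&\text{in }(0,+\infty)\times\Omega,\\
y=z=0&\text{on }(0,+\infty)\times\pa\Omega,
\end{cases}
\end{equation}
with nonnegative $\alpha,\beta\in L^\infty(\Omega)$. We call $\beta$ a
\emph{damping} if it has a positive lower bound on some nonempty open set. The
coupling and damping domains are $\omega_\alpha=\{\alpha\ne0\}$ and
$\omega_\beta=\{\beta\neq0\}$.

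The state $U=(y,y_t,z,z_t)$ lies in $\HH=(H_0^1(\Omega)\times L^2(\Omega))^2$,
normed so that the energy is
\[
\mathbb E(t)=\frac12\|U(t)\|_\HH^2
=\frac12\int_\Omega\big(|\nabla y|_g^2+|y_t|^2+|\nabla z|_g^2+|z_t|^2\big)dx .
\]
It is given by $U(t)=e^{t\A}U_0$, where the contraction semigroup $e^{t\A}$ has
the generator
\[
\A(y,u,z,v)=(u,\,-Ly-\alpha v-\beta u,\,v,\,-Lz+\alpha u),\qquad
\DA=\big((H^2\cap H^1_0)\times H_0^1\big)^2 .
\]
The system is \emph{strongly stable} if $\mathbb E(t)\to0$ for all $U_0\in\HH$.
We measure the decay of regular solutions by
\[
\mathbb M(t)=\sup\big\{\mathbb E(t)\ \big|\ U_0\in\DA,\
\|U_0\|_\HH+\|\A U_0\|_\HH\le1\big\}.
\]

Cui and Wang \cite{CW} proved that if $\alpha$ and $\beta$ have positive lower
bounds on a common nonempty open set, then
\begin{equation}\label{CW}
\mathbb M(t)\le\frac{C}{\ln^2(t+2)},\qquad\forall t\ge0 .
\end{equation}
(Their Theorem 1.1 displays the first power of the logarithm; the semigroup
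estimate in their Section 3.2 gives \eqref{CW}.) They also found an undamped
solution on an interval, for one pair of piecewise constant coefficients with
$\omega_\alpha\cap\omega_\beta=\emptyset$. Three ways to improve \eqref{CW}
suggest themselves.
\begin{itemize}
\item Can a favourable shape of $\Omega$, $\omega_\alpha$ and $\omega_\beta$
replace the overlap when $n\ge2$?
\item Does \eqref{CW} hold without overlap once the system is strongly stable?
\item Is the decay faster if the domains overlap and each of them satisfies the
Geometric Control Condition (GCC)?
\end{itemize}

For the first question we consider open sets $\omega\subset\Omega$ such that
\begin{equation}\label{cone}
\text{each point of }\overline{\Omega\cap\pa\omega}\text{ is the vertex of a
finite open circular cone contained in }\Omega\setminus\omega .
\end{equation}
Examples are Lipschitz sets $\omega\subset\subset\Omega$, the complements of
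their closures, and either side of a smooth hypersurface that cuts $\Omega$ and
is transversal to $\pa\Omega$.

\begin{thm}\label{thm1}
Let $\omega\subsetneq\Omega$ be a nonempty open set which has finitely many
connected components and satisfies \eqref{cone}. Then there exist $\lambda>0$
and real functions $\alpha,Y,Z\in C^\infty(\Ob)$ with
\[
\alpha\ge0,\qquad\alpha>0\ \text{ a.e. in }\omega,\qquad
\alpha=Y=0\ \text{ in }\Omega\setminus\omega,\qquad Z\not\equiv0,
\]
such that $(y,z)=(Y\sin\lambda t,\,Z\cos\lambda t)$ solves \eqref{wave} for
every $\beta$ that vanishes in $\omega$. In particular, no such $\beta$ makes
the system strongly stable.
\end{thm}

\begin{rem}
No symmetry of $\Omega$, $g$ or $\omega$ is assumed. One may take for $\omega$
an arbitrarily small ball and damp everywhere else. Some hypothesis on $\omega$
is needed, see Remark \ref{rem-inf}.
\end{rem}

Next we identify the frequencies of undamped modes. Let $\mu_1<\mu_2\le\cdots$
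be the Dirichlet eigenvalues of $L$ in $\Omega$. Let $\nu_1\le\nu_2\le\cdots$ be
the min-max values of $\int|\nabla u|_g^2/\int|u|^2$ on
\[
H_\omega=\{u\in H_0^1(\Omega)\mid u=0\text{ a.e. in }\omega\}.
\]
For Lipschitz $\omega\subset\subset\Omega$, these are the Dirichlet eigenvalues
of $L$ in $\Omega\setminus\overline\omega$.

\begin{thm}\label{thm2}
Let $\omega\subset\Omega$ be any nonempty open set, let $\beta$ be a damping
that vanishes in $\omega$, and let $\lambda>0$. The following are equivalent.
\begin{itemize}
\item[(i)] $i\lambda\in Sp(\A)$ for some nonnegative $\alpha\in C(\Ob)$,
$\alpha\not\equiv0$, that vanishes in $\Omega\setminus\omega$.
\item[(ii)] $i\lambda\in Sp(\A)$ for some nonnegative
$\alpha\in C_0^\infty(\omega)$, $\alpha\not\equiv0$.
\item[(iii)] $\mu_k<\lambda^2<\nu_k$ for some $k\ge1$.
\end{itemize}
These conditions hold for all sufficiently large $\lambda$.
\end{thm}

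\begin{rem}
Unstable couplings are nevertheless exceptional. For a continuous
$\alpha\geq0$, $\alpha\not\equiv0$, the coupling $s\alpha$ gives a strongly
stable system for all but countably many $s>0$ (Lemma \ref{lem-count}). This is
consistent with the numerical observations quoted in \cite[Remark 1.2]{CW}, and
it is the reason for asking the second question.
\end{rem}

The last two questions have negative answers already for $L=-\Delta$. Fix
$\ell>0$ and let
\begin{equation}\label{spheroid}
\Omega=\Big\{(x',x_n)\in\R^{n-1}\times\R\ \Big|\
\frac{|x'|^2}{\cosh^2\ell}+\frac{x_n^2}{\sinh^2\ell}<1\Big\}.
\end{equation}
We use the coordinates $x=(\cosh\xi\ \sigma',\ \sinh\xi\ \sigma_n)$, with
$0\le\xi\le\ell$ and $\sigma=(\sigma',\sigma_n)\in\mathbb S^{n-1}$. Fix
$\tau\in(0,1)$ and $\xi_1\in(0,\ell)$, and let $I$ be either $(0,\xi_1)$ or
$(\xi_1,\ell)$. Fix a nonnegative $f\in C^\infty([0,\ell])$, $f\not\equiv0$,
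that vanishes on $I$ and near $0$. Put
\begin{equation}\label{data}
\alpha_0=\frac{f(\xi)}{\cosh^2\xi-|\sigma'|^2}\in C^\infty(\Ob),\qquad
\Omega_I=\{\xi\in I\},\qquad T=\{x\in\Ob\mid|\sigma'|^2\le\tau\}.
\end{equation}
The set $T$ is a tube around the minor axis, and it is thin when $\tau$ is small.

\begin{thm}\label{thm3}
Assume $L=-\Delta$ and \eqref{spheroid}--\eqref{data}. There exists $s_0>0$ such
that, for any positive function $R(t)$ tending to $0$ as $t\to+\infty$, the
following hold for all $s$ in a dense $G_\delta$ subset of $(s_0,+\infty)$.
\begin{itemize}
\item[(a)] If $\alpha=s\alpha_0$ and $\beta$ is any damping that vanishes a.e.
outside $\Omega_I$, then \eqref{wave} is strongly stable, but for some
$U_0\in\DA$
\[
\limsup_{t\to+\infty}\ \mathbb E(t)/R(t)=+\infty .
\]
\item[(b)] If $\alpha,\beta\in L^\infty(\Omega)$ are nonnegative,
$\alpha=s\alpha_0$ a.e. in $T$ and $\beta=0$ a.e. in $T\setminus\Omega_I$, then
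\[
\limsup_{t\to+\infty}\ (\ln t)^2\,\mathbb M(t)>0 .
\]
\end{itemize}
\end{thm}

In (a), the choice $I=(\xi_1,\ell)$ allows a damping on a full neighbourhood of
$\pa\Omega$. In (b), the coefficients are arbitrary outside $T$. This has the
following consequence, where PMGC stands for the Piecewise Multiplier Geometric
Condition, a stronger property than GCC that we recall in Section \ref{sec4}.

\begin{cor}\label{cor}
Assume $L=-\Delta$ and \eqref{spheroid}, and let $\eps>0$. There exist
nonnegative $\alpha,\beta\in C^\infty(\Ob)$ with the following properties. Each
of them has a positive lower bound on an open set satisfying PMGC, both are
positive outside the $\eps$-neighbourhood of the minor axis, and
\[
0<\limsup_{t\to+\infty}\ (\ln t)^2\,\mathbb M(t)<+\infty .
\]
\end{cor}

\begin{rem}
The discussion of sharpness in \cite[Remark 1.3]{CW} rests on dampings for which
the single wave equation already decays only logarithmically \cite{Lebeau}. In
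Corollary \ref{cor}, the single equation damped by either $\alpha$ or $\beta$ is
exponentially stable. The slow decay is an effect of the system.
\end{rem}

\subsection{Previous results}

Most of what is known about \eqref{wave} requires overlap or a small coupling.
Besides \cite{CW}, Kassem, Mortada, Toufayli and Wehbe \cite{KMTW} obtained
strong stability under overlap, and exponential stability for Lipschitz
coefficients when the intersection of the two domains satisfies PMGC. Gerbi,
Kassem, Mortada and Wehbe \cite{GKMW1} proved exponential stability when the
coupling region satisfies GCC and lies inside the damping region.
Alabau-Boussouira, Wang and Yu \cite[Theorem 3.2, Remark 3.1]{AWY} obtained
exponential decay when each domain satisfies PMGC and $\alpha$ is small. By
Corollary \ref{cor}, if smallness is replaced by overlap in their result, the
rate drops to \eqref{CW}.

For $n=1$, Ammar-Khodja and Bader \cite{AKB} gave criteria for exponential
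stability. The case of disjoint domains is described as open, and is studied
numerically, in \cite{GKMW2}. For Kelvin--Voigt damping with disjoint supports,
Akil, Badawi and Nicaise \cite{ABN} proved polynomial decay on an interval (with
a small coupling when there is one damping), and strong stability in higher
dimensions under additional assumptions. The closest result to Theorems
\ref{thm1} and \ref{thm2} that we know of is the example in
\cite[Section 4]{CW}, which matches trigonometric functions at one point.

\subsection{Main contribution and ideas}

An undamped mode amounts to a potential $V=\lambda\alpha\ge0$ such that $L+V$
and $L-V$ have eigenfunctions, with the same eigenvalue $\lambda^2$, that
coincide on $\omega_\beta$. On an interval this imposes finitely many matching
conditions. For $n\ge2$ one has to match Cauchy data along a whole hypersurface,
while keeping the sign of $V$.

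We solve this problem exactly by taking $V=q(\rho)|\nabla\rho|_g^2$, where $\rho$
is the quotient of a Green function by a positive solution. Both eigenvalue
equations then become ordinary differential equations in $\rho$, and only two
scalar conditions on $q$ remain. This reduction is borrowed from the theory of
optimal Hardy weights of Devyver, Fraas and Pinchover \cite{DFP} and of Pinchover
and Versano \cite{PV}. What we add is that one $q\geq0$ can remove a point
singularity for both signs of $V$ at once, without changing the solution outside
a prescribed set. For Theorem \ref{thm2} we first replace a potential by many
point singularities, in the spirit of \cite{RT,CM}.

Theorem \ref{thm3} uses bouncing ball modes, as Burq did for a scalar equation in
\cite[Appendix B]{Burq}. Unlike his, our modes cross the damping domain. For a
dense set of amplitudes $s$, the coupling returns all the energy of such a mode
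to $z$ before each crossing. Baire's theorem turns these resonances into lower
bounds.

\subsection{Organization of the paper}

Section \ref{sec2} contains the spectral reduction and a lemma on ordinary
differential equations. Theorems \ref{thm1} and \ref{thm2} are deduced in Section
\ref{sec3} from Lemma \ref{key}, which is proved at the end of that section.
Section \ref{sec4} treats the spheroid.

\section{Preliminaries}\label{sec2}

We write $d(x)=\dist(x,\pa\Omega)$, $\mu_k(L+W)$ for the $k$-th Dirichlet
eigenvalue of $L+W$ in $\Omega$, and $\mu_1(D)$ for the first Dirichlet
eigenvalue of $L$ in $D$. Besides standard elliptic theory \cite{GT}, we use two
classical facts. \emph{Unique continuation} \cite{Aron}: if a solution of a
second order elliptic equation with smooth real principal part and locally
bounded lower order coefficients vanishes to infinite order at a point of a
connected open set, then it vanishes identically. \emph{The
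Poincar\'e--Miranda theorem}: two continuous functions on a closed rectangle have
a common zero if the first has opposite signs on one pair of opposite sides and
the second on the other pair.

\subsection{Undamped modes}

\begin{lem}\label{lem-mode}
Let $\beta$ be a damping.
\begin{itemize}
\item[(i)] Let $\lambda>0$, and let $u_\pm\in H^2\cap H_0^1$ be real nonzero
functions with
\begin{equation}\label{pm}
(L\pm\lambda\alpha)u_\pm=\lambda^2u_\pm,\qquad\beta(u_+-u_-)=0 .
\end{equation}
Put $y_0=i(u_+-u_-)$, $z_0=u_++u_-$ and $U=(y_0,i\lambda y_0,z_0,i\lambda z_0)$.
Then $\A U=i\lambda U$, and $y=(u_--u_+)\sin\lambda t$,
$z=(u_++u_-)\cos\lambda t$ solve \eqref{wave}. This part holds for every
nonnegative $\beta\in L^\infty(\Omega)$.
\item[(ii)] If $\lambda>0$ and $i\lambda\in Sp(\A)$, then \eqref{pm} has a real
solution with $u_+\not\equiv0$ and $u_-\not\equiv0$.
\item[(iii)] If $i\lambda\notin Sp(\A)$ for all $\lambda>0$, then \eqref{wave} is
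strongly stable.
\end{itemize}
\end{lem}

\begin{proof}
The resolvent of $\A$ is compact, so its spectrum consists of eigenvalues. An
eigenvector for $i\lambda$ has the form $(y_0,i\lambda y_0,z_0,i\lambda z_0)$,
and $0=\Re(\A U,U)_\HH=-\lambda^2\int\beta|y_0|^2$. Hence $\A U=i\lambda U$ is
equivalent to
\[
(L-\lambda^2)y_0+i\lambda\alpha z_0=0,\qquad
(L-\lambda^2)z_0-i\lambda\alpha y_0=0,\qquad\beta y_0=0 .
\]
In the variables $u_\pm=(z_0\mp iy_0)/2$ this is \eqref{pm}. Taking the real part
of $e^{i\lambda t}U$ completes (i). For (ii), the real or the imaginary part of
$(u_+,u_-)$ is a nonzero solution of \eqref{pm}. Its two components coincide on
an open set, so by unique continuation neither vanishes identically. In (iii),
$\A$ is real and injective, so it has no spectrum on $i\R$. A bounded semigroup
with this property is strongly stable \cite{AB}.
\end{proof}

\begin{lem}\label{lem-count}
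Let $W\in C(\Ob)$, $W\ge0$, $W\not\equiv0$. Each function $t\mapsto\mu_k(L+tW)$
is continuous and strictly increasing on $\R$. There is a countable set
$\mathcal N$ such that, for $s\in(0,+\infty)\setminus\mathcal N$ and
$\alpha=sW$, system \eqref{wave} is strongly stable for every damping.
\end{lem}

\begin{proof}
Continuity and monotonicity follow from the min-max principle. Suppose that
$\mu_k(L+tW)=\mu_k(L+t'W)$ with $t<t'$. Maximize the Rayleigh quotient of $L+tW$
on the span of the first $k$ eigenfunctions of $L+t'W$. The maximum is at least
$\mu_k(L+t'W)$, so a maximizer $u$ is an eigenfunction of $L+t'W$ with $Wu=0$.
This contradicts unique continuation.

If the system is not strongly stable, Lemma \ref{lem-mode} gives $j,k$ and
$\lambda>0$ with $\mu_j(L+tW)=\mu_k(L-tW)=\lambda^2$, where $t=\lambda s$. For
each pair $(j,k)$ at most one $t$ satisfies the first equality. It determines
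$\lambda$, and hence $s$.
\end{proof}

\subsection{A pair of ordinary differential equations}

\begin{lem}\label{lem-ode}
Let $q_0\in C^\infty(0,\infty)$ be positive, with
$\int_0^\infty(1+t)^2q_0\,dt<\infty$. There exist $\eps>0$ and a nonnegative
$q_1\in C_0^\infty(0,\infty)$ such that, for $q=q_1+\eps q_0$, the solutions of
\begin{equation}\label{volt}
F_\pm(t)=1-t\pm\int_0^t(t-r)q(r)F_\pm(r)\,dr
\end{equation}
are bounded and satisfy $\pm\int_0^\infty qF_\pm\,dt=1$.
\end{lem}

\begin{proof}
For $0<\eps\le1/4$, let $\chi_\eps\in C_0^\infty(-\eps,\eps)$ be nonnegative with
integral $1$. For $(A,B)\in[-\frac12,\frac12]^2$, define the positive numbers
$a=\sqrt{B^2+2A+2}+B$ and $b=\sqrt{B^2+2A+2}-B$, and take
\[
q_1(t)=a\chi_\eps(t-\tfrac12)+b\chi_\eps(t-\tfrac32).
\]
Gronwall's inequality applied to $|F_\pm|/(1+t)$ gives $|F_\pm|\le C(1+t)$, and
then $|F_\pm'|\le C$, uniformly in $A,B,\eps$. Thus \eqref{volt} yields in turn
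$F_\pm(\frac12)=\frac12+O(\eps)$, $F_\pm(\frac32)=-\frac12\pm\frac a2+O(\eps)$,
and
\[
F_\pm'(\infty)=-1\pm\int_0^\infty qF_\pm\,dt
=\frac{ab}2-1\pm\frac{a-b}2+O(\eps)=A\pm B+O(\eps).
\]
Fix $\eps$ small. The sum and the difference of $F'_+(\infty)$ and
$F'_-(\infty)$ are continuous in $(A,B)$, and have a common zero by the
Poincar\'e--Miranda theorem. At this zero,
$|F_\pm'(t)|\le C\int_t^\infty(1+r)q\,dr$. The right side is integrable in $t$,
so $F_\pm$ is bounded.
\end{proof}

\section{Proofs of main theorems}\label{sec3}

Theorems \ref{thm1} and \ref{thm2} both rest on the following lemma, which
exchanges point sources for a coupling. It is proved in Subsection \ref{sec-key}.

\begin{lem}\label{key}
Let $E>0$. Let $D_1,\dots,D_N\subsetneq\Omega$ be disjoint connected open sets,
each satisfying \eqref{cone} and $\mu_1(D_j)>E$. Let $K_j\subset D_j$ be a closed
ball with centre $x_j$, and let $c_j\in\R\setminus\{0\}$. Suppose that a real
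function $\psi\in L^1(\Omega)\cap C^\infty(\Ob\setminus\{x_1,\dots,x_N\})$
satisfies, for some $\delta>0$,
\begin{equation}\label{psi}
(L-E)\psi=-\sum_jc_j\delta_{x_j},\qquad\psi|_{\pa\Omega}=0,\qquad
\psi/c_j\ge\delta d\ \text{ in }D_j\setminus K_j .
\end{equation}
Then there exist real $V,u_\pm\in C^\infty(\Ob)$ with $V\ge0$ and
$u_\pm\not\equiv0$ such that
\[
(L\pm V)u_\pm=Eu_\pm,\qquad u_\pm|_{\pa\Omega}=0 .
\]
Moreover $V>0$ a.e. in $\bigcup D_j$, while $V=0$ and $u_+=u_-=\psi$ in
$\Omega\setminus\bigcup D_j$.
\end{lem}

\subsection{Proof of Theorem \ref{thm1}}

Let $D_1,\dots,D_N$ be the components of $\omega$. They satisfy \eqref{cone},
because $\pa D_j\subset\pa\omega$. Since $\Omega$ is connected,
$\Omega\cap\pa\omega$ is nonempty. Hence $\Omega\setminus\omega$ has interior
points, and $\mu_1(D_j)>\mu_1$. Choose closed balls $K_j\subset D_j$ with centres
$x_j$.

Let $\varphi>0$ be the normalized first eigenfunction of $L$, and let
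$E=\mu_1+\eps$ with $\eps>0$ small. Separating the component along $\varphi$, we
have
\[
\psi:=-(L-E)^{-1}\sum_j\delta_{x_j}
=\frac1\eps\Big(\sum_j\varphi(x_j)\Big)\varphi-r_\eps .
\]
Since $\mu_1$ is simple, $r_\eps$ stays bounded in the dual of $\mathcal D(L^n)$
as $\eps\to0$. It solves
$(L-E)r_\eps=\sum_j(\delta_{x_j}-\varphi(x_j)\varphi)$ with the Dirichlet
condition. By local elliptic estimates it is bounded in $C^1$ away from the
points $x_j$, up to $\pa\Omega$. Thus $|r_\eps|\le Cd$ outside $\bigcup K_j$,
whereas $\varphi\ge cd$ by Hopf's lemma.

For small $\eps$, therefore, \eqref{psi} holds with $c_j=1$, and $E<\mu_1(D_j)$
for all $j$. Apply Lemma \ref{key} and set
\[
\lambda=\sqrt E,\qquad\alpha=V/\lambda,\qquad Y=u_--u_+,\qquad Z=u_++u_- .
\]
In $\Omega\setminus\omega$ we have $Y=0$ and $Z=2\psi>0$. Lemma
\ref{lem-mode}(i) completes the proof. \qed

\begin{rem}\label{rem-inf}
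The theorem fails for general open sets. Suppose that among the components of
$\omega$ there are balls $D_i\subset\subset\Omega$ with radii tending to $0$,
each surrounded by an adjacent annulus on which the damping $\beta$ is positive.
Then the system is strongly stable for every $\alpha$ that is positive a.e. in
$\omega$. Indeed, let $u_\pm$ be a real solution of \eqref{pm}, and put
$V=\lambda\alpha$, $v=u_++u_-$, $w=u_+-u_-$. Then $w\in H_0^2(D_i)$,
$(L-\lambda^2)w=-Vv$ and $(L-\lambda^2)v=-Vw$. Green's formula gives
$\int_{D_i}Vv^2=\int_{D_i}Vw^2$, and so
\[
(\mu_1(D_i)-\lambda^2)\int_{D_i}w^2\le-\int_{D_i}Vvw
\le\|V\|_{L^\infty}\int_{D_i}w^2 .
\]
For large $i$ this forces $w=0$, and then $v=0$, in $D_i$. Hence $u_\pm\equiv0$,
and Lemma \ref{lem-mode} applies.
\end{rem}

\subsection{Proof of Theorem \ref{thm2}}

Clearly (ii) implies (i). Assume (i). By Lemma \ref{lem-mode}(ii),
$\lambda^2=\mu_k(L+\lambda\alpha)$ for some $k$. By Lemma \ref{lem-count}, and
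since $\alpha u=0$ for $u\in H_\omega$,
\[
\mu_k<\lambda^2<\mu_k(L+2\lambda\alpha)\le\nu_k ,
\]
which is (iii).

If $B\subset\subset\omega$ is a ball, then $\nu_k$ is at least the $k$-th
Dirichlet eigenvalue in $\Omega\setminus\overline B$. Weyl's law gives
$\liminf\nu_k/\mu_{k+1}>1$. So $(\mu_k,\mu_{k+1}]\subset(\mu_k,\nu_k)$ for large
$k$, which proves the last assertion of the theorem.

It remains to deduce (ii) from (iii). Put $E=\lambda^2\in(\mu_k,\nu_k)$.

\step1 We find a nonnegative $W\in C_0^\infty(\omega)$ with $\mu_k(L+W)=E$.

Let the nonnegative functions $\zeta_i\in C_0^\infty(\omega)$ increase to $1$ on
$\omega$. The numbers $\mu_k(L+i\zeta_i)$ are nondecreasing and bounded by
$\nu_k$. The first $k$ orthonormal eigenfunctions of $L+i\zeta_i$ are bounded in
$H_0^1$ and satisfy $\int\zeta_iu^2\le\nu_k/i$. Along a subsequence they converge,
weakly in $H_0^1$ and strongly in $L^2$, to an orthonormal family in $H_\omega$.
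By lower semicontinuity, $\mu_k(L+i\zeta_i)\to\nu_k$. The intermediate value
theorem now gives $W=t\zeta_i\not\equiv0$. Let $u\not\equiv0$ be a real Dirichlet
solution of $(L-E)u=-Wu$.

\step2 We move the source $Wu$ away from the nodal set of $u$.

Let $\varphi_1,\dots,\varphi_m$ be a real orthonormal basis of $\ker(L-E)$,
possibly empty, and let $\Pi$ be the projection onto this space. Let $\Gamma$
denote the operator $(L-E)^{-1}(1-\Pi)$ and also its kernel. The kernel is smooth
off the diagonal, and
\begin{equation}\label{green}
|\Gamma(x,p)|\le C|x-p|^{1-n},\qquad x,p\in Q,
\end{equation}
where $Q\subset\omega$ is a fixed compact neighbourhood of $\supp W$. We have
$\int Wu\varphi_l=0$ and $u=\Pi u-\Gamma(Wu)$.

By unique continuation, the open set $O=\{Wu\ne0\}$ is nonempty and the
$\varphi_l$ are linearly independent on it. Choose real $f_i\in C_0^\infty(O)$
with $\int f_i\varphi_l=\delta_{il}$. Let $\theta\in C^\infty(\R;[0,1])$ vanish
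on $[-1,1]$ and equal $1$ outside $[-2,2]$. For $\eta>0$ set
\[
f^\eta=Wu\,\theta(u/\eta)-\sum_it_if_i,\qquad
t_i=\int_\Omega Wu\,\theta(u/\eta)\varphi_i\,dx,\qquad v=\Pi u-\Gamma f^\eta .
\]
Then $\Pi f^\eta=0$. The function $Wu(1-\theta(u/\eta))$ is bounded by $C\eta$
and vanishes outside $\{0<|u|\le2\eta\}$, a set whose measure tends to $0$. Its
$L^{n+1}$ norm is therefore $o(\eta)$. Hence $t_i=o(\eta)$, and
$\sup_Q|v-u|=o(\eta)$ by \eqref{green} and H\"older's inequality. Since $|Wu|$ is
bounded below on $\bigcup\supp f_i$, we can fix $\eta$ so small that
$f^\eta\not\equiv0$, $f^\eta$ has no zero on $\bigcup\supp f_i$, and
\begin{equation}\label{sign}
\sup_Q|v-u|<\frac\eta4,\qquad
\operatorname{sign}(f^\eta)\,u>\eta\ \text{ wherever }f^\eta\ne0 .
\end{equation}

\step3 We discretize the source.

For small $h>0$ and $p\in h\mathbb Z^n$, let
$c_p=h^n\big(f^\eta-\sum_it_i^hf_i\big)(p)$, where the numbers $t_i^h$ are chosen
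so that $\sum_pc_p\varphi_l(p)=0$ for all $l$. By convergence of Riemann sums, the
matrix of this linear system tends to the identity and its right side tends to
$0$. So the choice is possible, and $t_i^h\to0$. For small $h$, the numbers $c_p$
are not all zero, and $c_p\ne0$ implies $c_pf^\eta(p)>0$. The function
\[
\psi=\Pi u-\sum_pc_p\Gamma(\cdot,p)
\]
vanishes on $\pa\Omega$ and solves $(L-E)\psi=-\sum c_p\delta_p$.

We claim that $\sup_{Q_h}|\psi-v|\to0$, where
$Q_h=\{x\in Q\mid\dist(x,h\mathbb Z^n)\ge h/4\}$. If $x\in Q_h$ and $p'$ lies in
the cube of side $h$ centred at $p$, then $|x-p'|\le(1+2\sqrt n)|x-p|$.
Comparison with an integral gives
\[
\sum_{|x-p|<r}h^n|x-p|^{1-n}\le Cr,\qquad x\in Q_h,\ r>0 .
\]
Split $\Gamma$ by a continuous cutoff at distance $r$ from the diagonal. By
\eqref{green}, the singular part contributes $O(r)$ to both
$\sum c_p\Gamma(x,p)$ and $\Gamma f^\eta(x)$. For the other part, the Riemann
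sums converge uniformly in $x\in Q$. Letting $h\to0$ and then $r\to0$ proves the
claim.

For $c_p\neq0$, let $D_p=B(p,h/3)$ and $K_p=\overline{B(p,h/4)}$. If $h$ is
small, these disjoint balls lie in $Q$, $\mu_1(D_p)>E$, and $|u-u(p)|<\eta/4$ in
$D_p$. Also $|\psi-v|<\eta/4$ in $D_p\setminus K_p\subset Q_h$. By \eqref{sign},
$\operatorname{sign}(c_p)\psi\ge\eta/4$ in $D_p\setminus K_p$, so \eqref{psi}
holds. Lemmas \ref{key} and \ref{lem-mode}(i) give (ii) with $\alpha=V/\lambda$.
\qed

\subsection{Proof of Lemma \ref{key}}\label{sec-key}

The proof has five steps. In the first four we fix $j$, write $D,K,x_0$ for
$D_j,K_j,x_j$, and divide $\psi$ by $c_j$. Thus $(L-E)\psi=-\delta_{x_0}$ in $D$
and $\psi\ge\delta d$ in $D\setminus K$. Put
\[
\Sigma=\overline{\Omega\cap\pa D},\qquad D^*=\overline D\setminus\Sigma .
\]
Near a point of $D^*$ the sets $D$ and $\Omega$ coincide, so $D^*$ is relatively
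open in $\Ob$.

\step1 We define the variable $\rho$.

Since $E<\mu_1(D)$, the operator $L-E$ satisfies the maximum principle in every
open subset of $D$. Let $G>0$ be its Dirichlet Green function in $D$ with pole
$x_0$, extended by zero. It is integrable, it is smooth in
$D^*\setminus\{x_0\}$, and it tends to $+\infty$ at $x_0$ because $n\ge2$. Every
point of $\pa D$ has an exterior cone, so $G$ is continuous in
$\Ob\setminus\{x_0\}$.

The function $\phi=\psi+G$ solves $(L-E)\phi=0$ in $D$, and is smooth and bounded
in $D^*$. It satisfies $\phi\ge\delta d$ in $D\setminus K$, and $\phi>0$ in $K$
by the maximum principle. On $D^*\cap\pa\Omega$, both $G$ and $\phi$ vanish with
nonzero normal derivatives, by Hopf's lemma. Therefore
\[
\rho=G/\phi
\]
extends to a smooth positive function on $D^*\setminus\{x_0\}$. We have
$\psi=\phi(1-\rho)$, and $\rho\to+\infty$ at $x_0$. The identity
$(L-E)(\phi w)=-\phi^{-1}\dv(\phi^2g\nabla w)$ shows that, in
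$D\setminus\{x_0\}$ and for every smooth $H$,
\begin{equation}\label{chain}
\dv(\phi^2g\nabla\rho)=0,\qquad
(L-E)\big(\phi H(\rho)\big)=-\phi H''(\rho)|\nabla\rho|_g^2 .
\end{equation}

\step2 We prove that $\rho(x)\to0$ as $x\to x^*\in\Sigma$.

If $x^*\in\Omega$, then $G(x^*)=0<\psi(x^*)$ and the assertion is clear. Let
$x^*\in\pa\Omega$, and write $\Omega_r=\Omega\cap B(x^*,r)$. Near $x^*$, the
quotient $\psi/d$ is continuous up to $\pa\Omega$, and it is at least $\delta$ on
$D$. Thus $\delta d/2\le\psi\le Cd$ in $\Omega_r$ for small $r$. The maximum
principle in $D\setminus K$ gives $G\le C\psi$ there, so
\[
m(r)=\sup_{\Omega_r}G/\psi<\infty .
\]
Away from $x_0$, the zero extension of $G$ is a weak subsolution of $L-E$. Hence
$v=m(r)\psi-G$ satisfies $v\ge0$ and $Lv\ge Ev\ge0$ in $\Omega_r$.

Below, $c$ denotes positive constants independent of the small number $r$. By
\eqref{cone}, $\Omega_{r/2}\setminus D$ contains a ball of radius $cr$ on which
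$d\ge cr$. On this ball $G=0$, so $v\ge c\,m(r)r$. After dilation by $1/r$, the
coefficients and the boundary are uniformly smooth. The weak Harnack inequality
\cite[Theorem 8.18]{GT}, used along a chain of boundedly many balls, gives
$v\ge c\,m(r)r$ in $\Omega_{3r/4}\cap\{d\ge r/20\}$. Hopf's barrier in the
interior tangent balls of radius $r/10$ then gives $v\ge c\,m(r)d$ in
$\Omega_{r/2}$. Consequently $m(r/2)\le(1-c)m(r)$, and $m(r)\to0$. The assertion
follows, since $\rho\le G/\psi$ near $x^*$.

In particular, $\rho:D^*\setminus\{x_0\}\to(0,\infty)$ is a proper map.

\step3 We construct the potential.

Let $(\chi_i)_{i\ge1}\subset C_0^\infty(0,\infty)$ be a locally finite partition
of unity. Since $\rho$ is proper, the zero extension of
$\chi_i(\rho)|\nabla\rho|_g^2$ belongs to $C^\infty(\Ob)$. Choose $\eps_i>0$ with
\[
\eps_i\Big(\big\|\chi_i(\rho)|\nabla\rho|_g^2\big\|_{C^i(\Ob)}
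+\int_0^\infty(1+t)^2\chi_i\,dt\Big)\le2^{-i}.
\]
Apply Lemma \ref{lem-ode} to $q_0=\sum\eps_i\chi_i$ to obtain $q>0$ and $F_\pm$.
Define
\[
V_D=q(\rho)|\nabla\rho|_g^2\ \text{ in }D^*\setminus\{x_0\},\qquad
V_D=0\ \text{ elsewhere}.
\]
Then $V_D\ge0$, and $V_D\in C^\infty(\Ob)$ by the choice of $\eps_i$.

By \eqref{chain}, $\rho$ is a nonconstant solution of an elliptic equation
without zero order term in the connected set $D\setminus\{x_0\}$. So
$\rho-\rho(x)$ vanishes to finite order at each point $x$. Every critical point
of $\rho$ thus lies on one of the countably many hypersurfaces
$\{\pa^\gamma\rho=0,\ \nabla\pa^\gamma\rho\ne0\}$, $|\gamma|\ge1$. Hence $V_D>0$
a.e. in $D$.

\step4 We construct corrections that cancel the singularity of $\psi$.

In this step and the next, equations are tested against all functions in
$C^\infty(\Ob)$ that vanish on $\pa\Omega$. For $k\in C_0^\infty(0,\infty)$ let
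\[
w_k=\phi\int_0^\rho(\rho-r)k(r)\,dr\ \text{ in }D,\qquad
w_k=0\ \text{ in }\Omega\setminus D .
\]
By Step 2, $w_k$ vanishes near $\Sigma$. It is smooth in $\Ob\setminus\{x_0\}$,
vanishes on $\pa\Omega$, and equals $G\int k\,dr-\phi\int rk\,dr$ near $x_0$. By
\eqref{chain},
\begin{equation}\label{wk}
(L-E)w_k=-\phi\,k(\rho)|\nabla\rho|_g^2+\Big(\int_0^\infty k\,dr\Big)\delta_{x_0}.
\end{equation}
Take $k=\pm qF_\pm\sum_{i\le M}\chi_i$ and let $M\to\infty$. We have
$|w_k|\le\|qF_\pm\|_{L^1}G$, and the first term on the right of \eqref{wk} is
bounded by $\|F_\pm\|_{L^\infty}\phi V_D$. So dominated convergence applies. By
\eqref{volt}, the limit of $w_k$ is
\[
w_\pm=\phi\big(F_\pm(\rho)-1+\rho\big)=\phi F_\pm(\rho)-\psi\ \text{ in }D,
\qquad w_\pm=0\ \text{ in }\Omega\setminus D .
\]
Since $\pm\int qF_\pm=1$, we obtain
\begin{equation}\label{wpm}
(L-E)w_\pm=\mp V_D\,\phi F_\pm(\rho)+\delta_{x_0}.
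\end{equation}

\step5 We add the corrections.

Restore the index $j$ and the original $\psi$, and set
\[
V=\sum_jV_{D_j},\qquad u_\pm=\psi+\sum_jc_jw_{j,\pm}.
\]
Then $u_\pm=c_j\phi_jF_{j,\pm}(\rho_j)$ in $D_j$ and $u_\pm=\psi$ elsewhere. So
$u_\pm$ is bounded, and by Step 2 it is continuous in $\Omega$ away from the
points $x_j$. It is nonzero on the nonempty set $\Omega\cap\pa D_1$. The Dirac
masses in \eqref{psi} and \eqref{wpm} cancel, leaving
$(L-E)u_\pm=\mp Vu_\pm\in L^2(\Omega)$. Testing against the eigenfunctions of $L$
shows that $u_\pm\in\mathcal D(L)=H^2\cap H_0^1$. Elliptic regularity then gives
$u_\pm\in C^\infty(\Ob)$. \qed

\section{An example with slow decay}\label{sec4}

We now assume $L=-\Delta$ and \eqref{spheroid}--\eqref{data}, and prove Theorem
\ref{thm3} and Corollary \ref{cor}. For $0\le\kappa\le\tau/4$ let
\[
p(\xi)=\sqrt{\cosh^2\xi-\kappa},\qquad S(\kappa)=\int_0^\ell p\,d\xi,\qquad
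P(\kappa)=\int_0^\ell\frac fp\,d\xi .
\]
Both $S$ and $P$ are positive; $S$ is strictly decreasing and $P$ is strictly
increasing. The intervals $\big(k\pi/P(\tau/4),\,k\pi/P(0)\big)$, $k\ge1$,
therefore cover a half-line. We fix $s_0>0$ so that they cover $(s_0,+\infty)$.

\begin{lem}\label{lem-res}
There exist $C>0$ and $c\in(0,1)$ with the following property. Every nonempty
open interval in $(s_0,+\infty)$ contains, for each $\Lambda>0$, a number $s$ for
which there are $\lambda>\Lambda$ and real nonzero $u_\pm\in H^2\cap H^1_0$ with
\begin{equation}\label{res}
\begin{gathered}
(-\Delta\pm\lambda s\alpha_0)u_\pm=\lambda^2u_\pm,\qquad
u_+=u_-\ \text{ in }\Omega_I,\\
\|u_\pm\|_{L^2(\Omega\setminus T)}\le Ce^{-c\lambda}\|u_\pm\|_{L^2(\Omega)} .
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
The proof has four steps.

\step1 We separate variables.

Let $J=\cosh^2\xi-|\sigma'|^2$. If $\sigma_n=\cos\eta$ with $0\le\eta\le\pi$,
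then $|x'|+ix_n=\sin(\eta+i\xi)$, a conformal map with
$|\cos(\eta+i\xi)|^2=J$. Hence $dx=J\cosh^{n-2}\xi\,d\xi\,d\sigma$, and on
functions of $(\xi,\sigma_n)$
\[
J\Delta=\pa_\xi^2+(n-2)\tanh\xi\,\pa_\xi+\Delta_{\mathbb S^{n-1}} .
\]
So $u_\pm=X_\pm(\xi)Y(\sigma_n)$ solves the differential equation in \eqref{res}
for $\xi>0$ provided that
\begin{gather}
-\lambda^{-2}\Delta_{\mathbb S^{n-1}}Y+|\sigma'|^2Y=\kappa Y,\label{ang}\\
X_\pm''+(n-2)\tanh\xi\,X_\pm'+(\lambda^2p^2\mp\lambda sf)X_\pm=0 .\label{rad}
\end{gather}
We take $Y$ odd in $\sigma_n$, and $X_\pm(0)=0$, $X_\pm'(0)=1$. Then $u_\pm$ is
continuous and odd in $x_n$. Near the disc $\{\xi=0\}\subset\{x_n=0\}$ we have
$\alpha_0=0$, so by the reflection principle $u_\pm$ is a smooth solution there
as well.

Let $\kappa_m(\lambda)$ be the $m$-th eigenvalue of \eqref{ang} on odd functions
of $\sigma_n$. On this space $-\Delta_{\mathbb S^{n-1}}$ has positive eigenvalues
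$\gamma_m\to\infty$. By the min-max principle, $\kappa_m$ is continuous, strictly
decreasing, and at least $\gamma_m/\lambda^2$. Test functions supported near
$\sigma'=0$ show that $\kappa_m(\lambda)\to0$ as $\lambda\to\infty$. Thus
$\kappa_m$ has a continuous decreasing inverse $\lambda_m(\kappa)$, and
$\lambda_m(\kappa)\ge\sqrt{\gamma_m}$ for $0<\kappa\le\tau/4$.

\step2 We compute the phases of $X_\pm$.

Write $X_\pm=a_\pm\sin\theta_\pm$ and $X'_\pm=\lambda p\,a_\pm\cos\theta_\pm$,
with $a_\pm>0$ and $\theta_\pm(0)=0$. By \eqref{rad},
\[
\theta_\pm'=\lambda p\mp\frac{sf}{2p}(1-\cos2\theta_\pm)
+\frac12\Big(\frac{p'}p+(n-2)\tanh\xi\Big)\sin2\theta_\pm .
\]
In particular $e^{2i\theta_\pm}=(2i\lambda p)^{-1}(e^{2i\theta_\pm})'
+O(\lambda^{-1})$. Integrating the oscillating terms by parts, we get
\begin{equation}\label{phase}
\theta_\pm(\ell)=\lambda S(\kappa)\mp\frac s2P(\kappa)+O(\lambda^{-1}),
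\end{equation}
uniformly for $0\le\kappa\le\tau/4$ and bounded $s$.

\step3 We impose both conditions $X_\pm(\ell)=0$.

Take $\bar s$ in the given interval. By the choice of $s_0$, we have
$\bar sP(\bar\kappa)=k\pi$ for some integer $k$ and some
$\bar\kappa\in(0,\tau/4)$. Choose $s'<\bar s<s''$ in the interval, and then
$\kappa'<\bar\kappa<\kappa''$ in $(0,\tau/4)$, so that
$s'P(\kappa'')<k\pi<s''P(\kappa')$. With $\lambda=\lambda_m(\kappa)$, the phases
$\theta_\pm(\ell)$ are continuous functions of
$(\kappa,s)\in[\kappa',\kappa'']\times[s',s'']$.

Let $m$ be large. By \eqref{phase}, $\theta_-(\ell)-\theta_+(\ell)-k\pi$ is
negative on the side $s=s'$ and positive on the side $s=s''$. Moreover,
\[
\lambda_m(\kappa')S(\kappa')-\lambda_m(\kappa'')S(\kappa'')
\ge\sqrt{\gamma_m}\,\big(S(\kappa')-S(\kappa'')\big)\longrightarrow+\infty .
\]
So there is an integer $j$ such that $\theta_+(\ell)-j\pi$ is positive on the
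side $\kappa=\kappa'$ and negative on the side $\kappa=\kappa''$. The
Poincar\'e--Miranda theorem gives a point where $\theta_+(\ell)=j\pi$ and
$\theta_-(\ell)=(j+k)\pi$. There $X_\pm(\ell)=0$, and $\lambda>\Lambda$ if $m$ is
large.

On $I$, the functions $X_\pm$ solve the same equation, and both vanish at the
endpoint of $I$ that is $0$ or $\ell$. After multiplying $X_-$ by a nonzero
constant, we have $u_+=u_-$ in $\Omega_I$.

\step4 We prove the concentration in $T$ by Agmon's method.

Let $\Phi=\frac{\sqrt\tau}2|\sigma'|^2$, so that $|\nabla\Phi|^2\le\tau/4$ on the
sphere. Multiplying \eqref{ang} by $e^{2\lambda\Phi}Y$ and integrating gives
\[
\int\lambda^{-2}|\nabla(e^{\lambda\Phi}Y)|^2d\sigma
+\int\big(|\sigma'|^2-\kappa-|\nabla\Phi|^2\big)e^{2\lambda\Phi}Y^2d\sigma=0 .
\]
Thus $\int(|\sigma'|^2-\tau/2)e^{2\lambda\Phi}Y^2d\sigma\le0$, and consequently
\[
\int_{|\sigma'|^2\ge\tau}Y^2d\sigma
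\le e^{-\lambda\tau^{3/2}/2}\int_{|\sigma'|^2\le\tau/2}Y^2d\sigma .
\]
Since $J\le\cosh^2\ell$ everywhere and $J\ge1-\tau$ in $T$, the estimate in
\eqref{res} follows with $c=\tau^{3/2}/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Call $(s^*,\lambda)$ \emph{resonant} if $s^*>s_0$, $\lambda>1$, and \eqref{res}
has real nonzero solutions for $s=s^*$. For each $\lambda>1$ choose
$t_\lambda\ge e^\lambda$ with $R(t_\lambda)\le\lambda^{-3}$. By Lemma
\ref{lem-res}, the sets
\[
\mathcal O_N=\Big\{s>s_0\ \Big|\ |s-s^*|<\frac1{\lambda t_\lambda}
\text{ for some resonant }(s^*,\lambda)\text{ with }\lambda>N\Big\}
\]
are open and dense in $(s_0,+\infty)$. Let $\mathcal N$ be the countable set of
Lemma \ref{lem-count} for $W=\alpha_0$. By Baire's theorem,
$\big(\bigcap_N\mathcal O_N\big)\setminus\mathcal N$ is a dense $G_\delta$ set.
Fix $s$ in it, and take a sequence of resonant pairs with $\lambda\to\infty$ and
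$|s-s^*|<1/(\lambda t_\lambda)$.

For each pair, form $U$ from $u_\pm$ as in Lemma \ref{lem-mode}(i), normalized by
$\|U\|_\HH=1$. Then $y_0=0$ in $\Omega_I$. Since
$|y_0|^2+|z_0|^2=2(u_+^2+u_-^2)$, the norms of $\lambda y_0$ and $\lambda z_0$ in
$L^2(\Omega\setminus T)$ are at most $Ce^{-c\lambda}$. For the generator with
coefficients $\alpha,\beta$,
\[
(\A-i\lambda)U=i\lambda\big(0,\ -(\alpha-s^*\alpha_0)z_0-\beta y_0,\ 0,\
(\alpha-s^*\alpha_0)y_0\big).
\]
Let $\eps_\lambda$ be the norm of this vector. Then
$\eps_\lambda\le C/(\lambda t_\lambda)$ in case (a), and
$\eps_\lambda\le Ce^{-c\lambda}$ in case (b). Duhamel's formula gives
$\|e^{t\A}U-e^{i\lambda t}U\|_\HH\le t\eps_\lambda$. Also
$\|U\|_\HH+\|\A U\|_\HH\le3\lambda$ for large $\lambda$. Therefore
\begin{equation}\label{low}
\mathbb M(t)\ge\frac1{72\lambda^2}\qquad\text{whenever }t\eps_\lambda\le\frac12 .
\end{equation}

In case (a), the system is strongly stable because $s\notin\mathcal N$. For large
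$\lambda$, \eqref{low} gives $\mathbb M(t_\lambda)/R(t_\lambda)\ge\lambda/72$.
The operators $R(t_\lambda)^{-1/2}e^{t_\lambda\A}:\DA\to\HH$ thus have unbounded
norms, and the Banach--Steinhaus theorem provides $U_0$.

In case (b), apply \eqref{low} at $t=e^{c\lambda/2}$. For large $\lambda$ it
gives $(\ln t)^2\,\mathbb M(t)\ge c^2/288$.
\end{proof}

Recall \cite[Definition 2.1]{AWY} that a subset of $\Omega$ satisfies PMGC if,
for some disjoint Lipschitz sets $\Omega_j\subset\Omega$ with outer normals
$\mathbf n_j$ and some points $a_j\in\R^n$, it contains a neighbourhood in
$\Omega$ of
\[
\Big(\Omega\setminus\bigcup_j\Omega_j\Big)\cup
\bigcup_j\{x\in\pa\Omega_j\mid(x-a_j)\cdot\mathbf n_j\ge0\}.
\]

\begin{proof}[Proof of Corollary \ref{cor}]
Choose $\tau$ so small that $T$ lies in the $\eps$-neighbourhood of the minor
axis. Take $I=(0,\xi_1)$, $f>0$ on $(\xi_1,\ell]$, and $s$ as in Theorem
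\ref{thm3} (for any $R$). Let $\alpha_1,\beta\in C^\infty(\Ob)$ be nonnegative
functions whose zero sets are exactly $T$ and $T\cap\{\xi\ge\xi_1\}$,
respectively. Put $\alpha=s\alpha_0+\alpha_1$. Both $\alpha$ and $\beta$ are
positive outside $T$. Theorem \ref{thm3}(b) gives the lower bound, and \eqref{CW}
gives the upper bound.

The function $\alpha$ has a positive lower bound on a neighbourhood of
$\pa\Omega$, which satisfies PMGC with $\Omega_1=\Omega$. The function $\beta$
has a positive lower bound on a slab $\Omega\cap\{|x_n|<2b\}$, for small $b>0$.
Take $\Omega_\pm=\Omega\cap\{\pm x_n>b\}$ and $a_\pm=(0,\pm A)$. On the curved
part of $\pa\Omega_\pm$, the last component of $\pm\mathbf n_\pm$ has a positive
lower bound. Hence $(x-a_\pm)\cdot\mathbf n_\pm<0$ there when $A$ is large, and
the slab satisfies PMGC.
\end{proof}

\end{document}
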